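# Group Control for Procedural Rules: Universality and Undecidability of Finitely Defined Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Group Control by Adding Individuals (GCAI) for the consensus-start-respecting rule and the liberal-start-respecting rule on domains defined by finitely many forbidden subprofiles, where a subprofile arises by removing individuals. We prove that these domains are universal. For either rule and every polynomial-time recognizable domain closed under removing individuals, there is a finitely defined domain on which GCAI has the same complexity. The reductions run in polynomial time, increase none of the usual parameters, and are many-one for the liberal rule and disjunctive for the consensus rule. All forbidden subprofiles but one can be fixed in advance. Consequently, every nontrivial property of GCAI that is invariant under such reductions is undecidable from the forbidden subprofiles.

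For the liberal rule, we further show that Directed Steiner Tree with unary weights, on any polynomial-time recognizable class of rooted digraphs with indegrees and outdegrees at most two, is equivalent to GCAI on a finitely defined domain with consecutive qualifications. Unless P = NP, these domains therefore admit no P versus NP-complete dichotomy, and recognizing the tractable ones is $\Sigma^0_2$-complete. The same holds for the consensus rule when each individual may qualify two intervals, whereas one interval is known to give polynomial time.

## 1. Introduction

In group identification, individuals report whom they regard as qualified, and a rule turns these reports into a set of socially qualified individuals [16]. The two standard procedural rules begin with an initial set and repeatedly admit everyone qualified by a current member. Yang and Dimitrov [23] showed that for both rules it is NP-hard to decide whether some distinguished individuals can be made socially qualified by adding at most $k$ individuals. This is the problem Group Control by Adding Individuals (GCAI).

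Hardness protects a rule only if it survives the structure present in actual opinions. Yang and Dimitrov [24] therefore examined restricted domains. Using a reduction to Directed Steiner Tree, they proved that consecutive disqualifications make GCAI easy for both rules. Consecutive qualifications make it easy for the consensus-start-respecting rule, but leave it hard for the liberal-start-respecting rule. The general question behind these results is which domains make control easy.

For arbitrary domains one expects no usable answer, because the definition of a domain can hide a computation. A natural remedy is to consider domains given by finitely many forbidden subprofiles. Since every individual is both a voter and a candidate, a subprofile here removes an individual from both roles at once. One might hope for a dichotomy, together with a criterion that can be checked on the forbidden list.

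We show that neither exists unless P = NP, and we characterize the complexities that occur. They are exactly those that occur on polynomial-time recognizable domains closed under removing individuals (Theorem 1). The equivalence respects the budget, the number of distinguished individuals, and the number of individuals available for addition. It yields an analog of Rice's theorem: no nontrivial property invariant under this equivalence can be decided from the forbidden list (Theorem 2).

For the liberal-start-respecting rule, consecutive qualifications do not remove the difficulty. We prove a converse to the reduction of Yang and Dimitrov: Directed Steiner Tree with unary weights, on any polynomial-time recognizable class with indegrees and outdegrees at most two, is equivalent to GCAI on a finitely defined consecutive domain (Theorem 3). If P $\ne$ NP, some of these domains are NP-intermediate, and neither the tractable nor the intractable ones can be enumerated (Theorem 4). For the consensus-start-respecting rule these results hold with two intervals per individual. Fixed-parameter tractability and polynomial kernels are undecidable as well, under the corresponding complexity assumptions (Corollary 1).

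## 2. Related Works

Control and bribery in group identification have been studied in [10, 15, 23, 24], and the procedural rules are axiomatized in [6]. Elkind and Lackner [9] introduced many domains of dichotomous preferences. Terzopoulou, Karpov, and Obraztsova [22] characterized several of them by forbidden patterns, in a setting where voters and candidates are removed separately.

Finitely defined classes sometimes admit complete classifications. Bodlaender et al. [4], using a theorem of Lozin and Razgon [19], showed that undirected edge-weighted Steiner Tree is polynomial-time solvable or NP-complete on every class with finitely many forbidden induced subgraphs. Their criterion is decidable. They also proved a dichotomy for the vertex-weighted problem with one forbidden graph.

Our diagonalization follows Ladner [18]. His method gives non-dichotomies for infinite constraint templates [3] and for polynomial-time decidable classes of structures [3, 5]. Feder and Vardi [11] and Kun and Nešetřil [17] captured NP by finitely many forbidden patterns. There the patterns constrain a guessed solution, and so define the problem. Here the problem is fixed, and the patterns only restrict its input.

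Checking a computation through local windows is classical. The statements of Theorems 1 and 2 are modeled on Higman's embedding theorem [14] and the Adian–Rabin theorem [1, 20] for finitely presented groups. The obstacle in our setting is that forbidden subprofiles cannot require any individual to exist. We use the procedural rule for this purpose: a computation is placed on a path through which all qualification must pass.

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$.

### 3.1. Social Aggregation Rules

A *profile* over a finite set $N$ is a map $\varphi:N\times N\to\{0,1\}$, and $a$ *qualifies* $b$ if $\varphi(a,b)=1$. We identify it with the digraph of qualifications, loops included.

For $T\subseteq N$, both rules select the members of $T$ reachable within $T$ from an initial set. For the *liberal-start-respecting rule* $f^{\rm LSR}$, the initial set consists of the self-qualifying members of $T$. For the *consensus-start-respecting rule* $f^{\rm CSR}$, it consists of the members qualified by everyone in $T$. If $a$ is one such member, she qualifies all the others. Hence $f^{\rm CSR}(\varphi,T)$ is the set reachable from $a$ within $T$ [24, Lemma 1].

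### 3.2. Domains

A *subprofile* is the restriction of a profile to $N'\times N'$ for some $N'\subseteq N$. An *embedding* is an isomorphism onto a subprofile. A *domain* is a class of profiles closed under isomorphisms and subprofiles.

Let $\operatorname{Forb}(\mathcal F)$ be the domain of profiles into which no member of $\mathcal F$ embeds. It is *finitely defined* if $\mathcal F$ is finite, in which case it is polynomial-time recognizable.

A profile is *qualifying consecutive* (QC) if the individuals can be ordered so that everyone qualifies an interval, possibly empty. It is a *two-interval* profile if unions of two intervals are allowed. It is *disqualifying consecutive* (DQC) if $1-\varphi$ is QC.

### 3.3. Group Control

> **Group Control by Adding Individuals (GCAI) for $f$**
>
> **Input:** A profile $\varphi$ over $N$, sets $\emptyset\ne S\subseteq T\subseteq N$, and an integer $0\le k\le |N|$.
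>
> **Question:** Does some $U\subseteq N\setminus T$ with $|U|\le k$ satisfy $S\subseteq f(\varphi,T\cup U)$?

Members of $S$ are *distinguished*, and members of $T$ are *registered*. The parameters are $k$, $\ell=|S|$, and $t=|N\setminus T|$.

### 3.4. A Useful Graph Problem

A *binary digraph* is a loopless digraph with a specified root and with all indegrees and outdegrees at most two. Let $\mathcal G$ be a class of binary digraphs.

> **Directed Steiner Tree on $\mathcal G$ (DST($\mathcal G$))**
>
> **Input:** $G\in\mathcal G$, a set of $\ell$ terminals, nonnegative integer arc weights in unary, and a budget $k$.
>
> **Question:** Is there an arc set of weight at most $k$ through which the root reaches every terminal?

### 3.5. Strict Reductions

A *strict reduction* is a polynomial-time algorithm that either decides its input or outputs a list of instances of the target problem. In the latter case, the input must be a YES-instance exactly when some listed instance is, and no parameter may increase. The parameters are $k,\ell,t$ between two control problems, and $k,\ell$ between GCAI and DST. The reduction is *many-one* if every list has one member.

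Two problems are *strictly equivalent* if each strictly reduces to the other. This preserves polynomial-time solvability, fixed-parameter tractability, and running times such as $O^*(\alpha^\ell)$ for fixed $\alpha\ge1$.

## 4. Our Results

We first develop a common construction. Its *dense* version handles general domains, and its *sparse* version handles consecutive domains.

### 4.1. Gates

**Machines.** Fix an effective enumeration $M_1,M_2,\dots$ of deterministic Turing machines. Each version has a type of *object* on a ground set $[n]$ and a fixed deterministic one-tape machine $\mathcal U$.

The tape of $\mathcal U$ holds its input between end markers $\triangleright$ and $\triangleleft$, which are never changed or written elsewhere. The head starts on $\triangleright$ and never leaves the tape. The machine either runs forever or accepts with its head on $\triangleleft$. It accepts only inputs of the form

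$$\circ^n\ \tau\ \#\ q\ \#\ w\ \sqcup\cdots\sqcup. \tag{1}$$

Here $w$ encodes an object on $[n]$, the integer $q$ is the *program*, and $\tau$ lists the *tokens* $\langle 0^j\rangle$ for all $j\in[n]\setminus\{q\}$. The symbols $\circ,\langle,\rangle$ occur nowhere else in the input.

The machine checks this format and simulates $M_q$ on $w$ in the blank area. If $M_q$ accepts and there is enough room, $\mathcal U$ performs a polynomial-time *final phase* and accepts. Objects and final phases are specified in Sections 4.2 and 4.3. For a fixed polynomial-time $M_q$, polynomial padding suffices, and the run has length polynomial in the tape length.

Write a configuration as a word of length $m\ge2$, with positions $0,\dots,m-1$. Each *letter* records a tape symbol, the state if the head is present, and whether this is the first configuration. Number the possible letters $1,\dots,g$.

The *transcript* $a_0a_1\cdots$ is the concatenation of the configurations, and $m$ is its *width*. For $x\ge m$, the letter $a_x$ is determined by $a_{x-m}$ and its neighbors in the same configuration. An accepting transcript $a_0\cdots a_{s-1}$ ends with its only accepting letter.

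**The gate of an accepting transcript.** Put $c=g+14$. There are individuals $r,r'$ and, for each $0\le x<s$, a *cell* $(u_x^1,\dots,u_x^c)$ with letter $a_x$. They form the directed path

$$r,\ r',\ u_0^1,\dots,u_0^c,\ u_1^1,\dots,u_{s-1}^c.$$

Its last individual is denoted by $z$. In addition:

- $r$ qualifies herself;
- $u_x^2$ qualifies $u_x^1$;
- $u_x^{g+5}$ qualifies $u_x^{3+a_x}$;
- for $x\ge m$, $u_x^c$ qualifies $u_{x-m}^{g+7}$;
- in the dense version only, $u_x^1$ is qualified by everyone after her on the path.

The six individuals $u_x^{g+8},\dots,u_x^{g+13}$ are the *ports* of the cell.

**Models.** Each accepting transcript will determine a profile, called a *model*, consisting of its gate and some *core* individuals. The cores defined below have the following properties.

- No core individual qualifies herself, and no gate individual other than $z$ qualifies a core individual.
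- In the dense version, every core individual qualifies $r'$ and all $u_x^1$. Any other gate individual she qualifies is a port.
- In the sparse version, the only gate individuals qualified by core individuals are ports, and no two core individuals qualify each other.

**Domains.** Let $\mathcal F$ consist of all profiles with at most $10c$ individuals that embed in no model. In each version this is one fixed finite set, up to isomorphism.

Let $\pi_p$ be the profile formed by $r$, $r'$, and the cells of a token $\langle0^p\rangle$ in the first configuration of a gate. It does not depend on the position of the token, and it is computable from $p$. Define

$$\mathcal D_p=\operatorname{Forb}(\mathcal F\cup\{\pi_p\}).$$

Consider $\psi\in\operatorname{Forb}(\mathcal F)$. Any $10c$ or fewer of its individuals can be embedded in some model. Thus $\psi$ has at most one self-qualifier $r$, nobody else qualifies $r$, and $r$ qualifies at most one other individual $r'$.

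Suppose that both exist. To *embed* some individuals will mean to embed them, together with $r$ and $r'$, in a model. We never embed more than nine cells and four further individuals. Different embeddings may use different models.

A sequence $X=(X^1,\dots,X^c)$ is a *cell of $\psi$ with letter $a$* if it induces, in this order, a copy of a gate cell with letter $a$, and $X^1$ does not qualify $r'$. A cell $Y\ne X$ *follows* $X$ if $Y^1$ is qualified by $X^c$ but not by $X^1$. The cell $X$ *points to* $Y$ if $X^c$ qualifies $Y^{g+7}$.

**Observation 1.** *Every embedding maps cells of $\psi$ onto gate cells with the same letters. It maps $Y$ to the cell after the image of $X$ exactly when $Y$ follows $X$. It maps $Y$ to the same tape position in the preceding configuration exactly when $X$ points to $Y$.*

*Proof.* Identify $X$ with its image. The individuals $X^1,X^2$ qualify each other, and $X^1$ does not qualify $r'$. The properties of models therefore give $\{X^1,X^2\}=\{u_x^1,u_x^2\}$ for some $x$.

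In the sparse version, $X^2$ has two outneighbors and $u_x^1$ has only one. In the dense version, $X^1$ has several inneighbors and $u_x^2$ has only one. So $X^1=u_x^1$ in both cases.

Suppose that $X^j=u_x^j$ for all $j\le i$, where $i<c$. An outneighbor of $u_x^i$ outside these individuals is either $u_x^{i+1}$ or, in the dense version, the first individual of an earlier cell. The latter does not qualify $u_x^1$, whereas in that version $X^{i+1}$ does. Hence $X^{i+1}=u_x^{i+1}$. The remaining claims follow from the list of arcs in a gate. ∎

The next lemma says that qualification either dies out along a path or passes through a complete, correct computation. Its proof is in the Appendix.

**Lemma 1.** *Let $\psi\in\operatorname{Forb}(\mathcal F)$ have a self-qualifier $r$. In polynomial time one can find a path $P$ from $r$ on which every individual except the last qualifies only her successor and individuals not after her on $P$, and such that one of the following holds.*

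*(a) Everyone reachable from $r$ lies on $P$.*

*(b) The path $P$ induces the gate of an accepting transcript. Moreover, in the dense version, every embedding that includes the last two cells maps individuals outside $P$ into the core.*

**Lemma 2.** *Every model with program $p$ belongs to $\mathcal D_p$. Conversely, given an instance of GCAI for $f^{\rm LSR}$ on $\mathcal D_p$, one can in polynomial time either decide it or find a gate $P$ as in Lemma 1(b) such that:*

1. *the input (1) of its transcript has $q=p$ or $n<p$;*
2. *all of $S$ is reachable from $r$, and $S\not\subseteq P$;*
3. *every solution contains $P\setminus T$.*

*Proof.* Models avoid $\mathcal F$ by definition. By Observation 1, a model containing $\pi_p$ has the token $\langle0^p\rangle$ in its input, so its program is not $p$.

For the converse, answer NO if there is no self-qualifier or if some distinguished individual is unreachable. Otherwise apply Lemma 1. A member of $P$ is socially qualified exactly when she and all her predecessors are present. This decides the instance if $S\subseteq P$.

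If $S\not\subseteq P$, case (b) holds. Every path from $r$ to an individual outside $P$ traverses all of $P$, which gives item 3. Finally, $\pi_p$ is forbidden, so the token $\langle0^p\rangle$ is absent. This gives item 1. ∎

To pass to the other rule, let $\psi^*$ arise from $\psi\in\operatorname{Forb}(\mathcal F)$ by making everyone qualify $r$. If $r$ does not exist, put $\psi^*=\psi$. Let $\mathcal D_p^*=\{\psi^*:\psi\in\mathcal D_p\}$.

**Lemma 3.** *We have $f^{\rm CSR}(\psi^*,T)=f^{\rm LSR}(\psi,T)$ for every $T$. Moreover, $\mathcal D_p^*=\operatorname{Forb}(\mathcal F^*\cup\{\pi_p^*\})$ for a finite set $\mathcal F^*$ independent of $p$.*

*Proof.* An individual qualified by all of $T$ qualifies herself. So both initial sets equal $T\cap\{r\}$, and arcs entering $r$ do not affect reachability from $r$.

Let $\mathcal F^*$ consist of the profiles with at most $10c$ individuals that embed in no starred model. A profile avoiding $\mathcal F^*$ has at most one self-qualifier, and everyone qualifies her. Starring and its inverse commute with taking subprofiles, which proves the second claim. ∎

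### 4.2. General Domains

We now specify the dense version. An object is a pair $(\varphi,A)$, where $\varphi$ is a profile over $[n]$ and $A\subseteq[n]$. Put $\beta(i,j)=\varphi(i,j)$ for $i\ne j$, and let $\beta(i,i)=1$ exactly when $i\in A$.

In its final phase, $\mathcal U$ does the following for each $i\in[n]$. It writes $\beta(i,1),\dots,\beta(i,n)$ on a separate track at positions $1,\dots,n$. It then spends one step at position $i$ in a state *show*, which is used at no other time. Call this configuration the *$i$-th display*.

The core is $[n]$. The individual $z$ qualifies exactly the core individuals in $A$. Besides $r'$ and all $u_x^1$, core individual $i$ qualifies:

- every $j\ne i$ with $\varphi(i,j)=1$;
- the first port of every cell whose tape position is at most $i$;
- the second port of every cell in the $i$-th display.

**Lemma 4.** *Suppose that Lemma 1(b) holds in the dense version, with object $(\varphi,A)$. Let $K$ be the set of individuals outside $P$. In polynomial time one can find an injection $\nu:K\to[n]$ such that $\psi(y,y')=\varphi(\nu(y),\nu(y'))$ for distinct $y,y'\in K$, and $z$ qualifies $y$ exactly when $\nu(y)\in A$.*

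*Proof.* We include the last two cells in every embedding, so members of $K$ are always mapped into the core. Say that $y$ *switches* at a cell if she qualifies its first port but not the first port of the following cell. In a model, core individual $i$ switches exactly at the cells with tape position $i$.

Every $y\in K$ qualifies the first port of the initial $\triangleright$-cell, and does not qualify that of the first $\triangleleft$-cell. So she switches somewhere in the first configuration. Let $\nu(y)$ be the first such position. Embedding $y$ with this cell and the following one shows that its tape symbol is $\circ$. Hence $\nu(y)\in[n]$. Two core individuals never switch at the same cell, so $\nu$ is injective.

If $y$ switches at $Y$ and $X$ points to $Y$, then she switches at $X$. This follows by embedding her with both cells and their followers. Thus $y$ switches at position $i=\nu(y)$ in every configuration.

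In particular, she switches at the cell carrying the state *show* in the $i$-th display. An embedding shows that she qualifies its second port. In a model, a core individual treats the second ports of adjacent cells in one configuration alike. By embedding adjacent pairs in turn, we see that $y$ qualifies all second ports in the $i$-th display.

Now let $y'\in K$ and $j=\nu(y')$. Let $X$ be the cell at position $j$ in the $i$-th display. Its letter carries the bit $\beta(i,j)$. Embed $y$, $y'$, $X$, and the follower of $X$. The image of $X$ lies in the display belonging to the image of $y$, at the position belonging to the image of $y'$. Its bit therefore equals $\psi(y,y')$ if $y\ne y'$, and $\psi(z,y)$ if $y=y'$. ∎

We can now prove the universality theorem.

**Theorem 1.** *For each $f\in\{f^{\rm LSR},f^{\rm CSR}\}$ there is a finite set $\mathcal F_f$ of profiles with the following property. For every polynomial-time recognizable domain $\mathcal C$, there is a profile $\pi$ such that GCAI for $f$ on $\mathcal C$ is strictly equivalent to GCAI for $f$ on $\operatorname{Forb}(\mathcal F_f\cup\{\pi\})$. For $f^{\rm LSR}$ both reductions are many-one.*

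*Proof.* We begin with $f^{\rm LSR}$. Let $M_p$ accept, in polynomial time, exactly the pairs $(\varphi,A)$ with $\varphi\in\mathcal C$ and $A=\{i:\varphi(i,i)=1\}$. We show that $\mathcal D_p$ is the required domain.

*From $\mathcal C$ to $\mathcal D_p$.* Given $(N,\varphi,S,T,k)$, build a model of polynomial size with program $p$ and object $(\varphi,A)$. It belongs to $\mathcal D_p$ by Lemma 2. Register the whole gate in addition to $T$, and keep $S$ and $k$. The gate is always socially qualified, and it passes qualification exactly to the members of $A$ who are present. The two instances therefore have the same solutions and parameters.

*From $\mathcal D_p$ to $\mathcal C$.* Apply Lemmas 2 and 4, and put $k'=k-|P\setminus T|$. Answer NO if $k'<0$. If $q\ne p$, then $|K|<p$, and we decide the instance by brute force.

Otherwise $\varphi\in\mathcal C$. Output its restriction to $\nu(K)$, with distinguished set $\nu(S\cap K)$, registered set $\nu(T\cap K)$, and budget $k'$. Every solution must complete the gate. Once it does, Lemma 4 shows that qualification spreads through $K$ exactly as it does in the output instance. No parameter increases.

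For $f^{\rm CSR}$, let $M_p$ instead accept exactly the pairs $(\varphi,\{a\})$ such that $\varphi\in\mathcal C$ and everyone qualifies $a$. We use the domain $\mathcal D_p^*$. By Lemma 3, it suffices to compare $f^{\rm CSR}$ on $\mathcal C$ with $f^{\rm LSR}$ on $\mathcal D_p$.

*From $\mathcal C$ to $\mathcal D_p$.* As in [24], we guess a member of the initial set. For each $a$ qualified by herself and by all of $T$, let $N_a$ be the set of individuals qualifying $a$. The input is a YES-instance exactly when, for some such $a$, adding at most $k$ members of $N_a$ makes $a$ present and all of $S$ reachable from her. This is the instance obtained as above from the object $(\varphi|_{N_a\times N_a},\{a\})$. Output the list of these instances.

*From $\mathcal D_p$ to $\mathcal C$.* Proceed as before. When $q=p$, we have $A=\{a\}$. Some member of $K$ is distinguished and reachable, so $a\in\nu(K)$, and she is present in every solution. If she is unregistered, register her and lower the budget by one, answering NO if it becomes negative. In the output instance, $f^{\rm CSR}$ selects exactly those reachable from $a$, as required. ∎

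Every finitely defined domain is polynomial-time recognizable. So the two families of domains realize exactly the same complexities, up to strict equivalence.

Fix one of the two rules. A *complexity property* is a property of domains that depends only on the strict equivalence class of GCAI on the domain. It is *nontrivial* if some finitely defined domain has it and another does not. For example, polynomial-time solvability is nontrivial exactly when P $\ne$ NP.

**Theorem 2.** *For either rule $f$ and every nontrivial complexity property, it is undecidable, given $\pi$, whether $\operatorname{Forb}(\mathcal F_f\cup\{\pi\})$ has the property.*

*Proof.* All polynomial-time solvable problems are strictly equivalent. After complementing the property if necessary, assume that the tractable domains have it and that a finitely defined domain $\mathcal C$ does not.

Given $e$, compute the index $p$ of a machine that first runs $M_e$ on the empty word and then performs the test for $\mathcal C$ from the proof of Theorem 1. If $M_e$ halts, the first part takes constant time. The resulting control problem is then equivalent to that on $\mathcal C$.

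If $M_e$ does not halt, no accepting transcript has program $p$. The reduction from $\mathcal D_p$ then decides every instance in polynomial time. Thus the resulting domain has the property exactly when $M_e$ does not halt. ∎

### 4.3. Consecutive Domains

In the sparse version, an object is a binary digraph $G$ on $[n]$. The final phase draws $G$ in the transcript, omitting arcs that enter the root. The drawing is a digraph $\Delta$ whose vertices are the ports.

Call the six ports of a cell its *vertex port*, its four *track ports*, and its *head port*. Assign the arcs incident with vertex $j$ to distinct tracks at tape position $j$. The tape symbol records whether each track is closed, open outward, or open inward. Initially all tracks are closed. The machine proceeds as follows.

1. For each $j$, it spends one step at position $j$ *creating* vertex $j$, which opens the tracks of its arcs. The state records which tracks are opened, their directions, and whether $j$ is the root.
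2. It sweeps the tape, taking at least $m$ steps.
3. It treats the arcs $(j,j')$ one at a time. At position $j$ it spends one step *picking up* the arc, closing its outward track. It then *carries* the arc to position $j'$, and spends one step *dropping* it, closing its inward track. These activities and the tracks concerned are recorded in the state.

Each letter describes the situation before a step. The arcs of $\Delta$ leaving the ports of a cell are the following.

- In a creating cell, the vertex port leads to the outward track ports at the same position in the next configuration. The inward track ports of the creating cell lead to its vertex port.
- The port of an open outward track leads to the same port in the next configuration. If the arc is being picked up, it leads instead to the head port of the cell holding the head in that configuration.
- The port of an open inward track leads to the same port in the preceding configuration.
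- While carrying, the head port of the cell holding the head leads to that of the next such cell. While dropping, it leads to the relevant track port of its own cell.

Apart from unused ports, which are isolated, $\Delta$ is a subdivision of $G$ without the arcs entering its root. Every arc becomes a path with at least $m$ inner vertices. The arcs leaving a cell end in its $3\times3$ neighborhood in time and tape position. Their port numbers and relative positions are determined by the letter of that cell alone.

The core has one individual for each port, called her *home*. She qualifies her home and the core individuals whose homes are its outneighbors in $\Delta$. The only core individual qualified by $z$ is the one at the *root port*, that is, the vertex port of the cell creating the root.

**Lemma 5.** *In the sparse version, every profile in $\mathcal D_p$ is QC, and every profile in $\mathcal D_p^*$ is a two-interval profile.*

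*Proof.* Call an individual *branching* if she qualifies at least two individuals. In a model, two branching individuals have a common outneighbor in only two cases. Either they are $u_{x-1}^c$ and $u_x^2$, or they are the last inner individuals of two paths entering the same vertex of $G$. Hence each branching individual shares outneighbors with at most one other branching individual.

A violation of this property is witnessed by at most nine individuals. The property therefore holds throughout $\operatorname{Forb}(\mathcal F)$.

So the qualified sets of size at least two fall into groups of one or two sets, and different groups have disjoint unions. For a pair $B,B'$, use the order $B\setminus B'$, $B\cap B'$, $B'\setminus B$. Concatenating the groups and the remaining individuals gives a QC order. Starring adds at most one individual to each qualified set. ∎

**Lemma 6.** *Suppose that Lemma 1(b) holds in the sparse version. Let $K$ be the set of individuals outside $P$ who are reachable from $r$. Each member of $K$ qualifies exactly one port of $P$. This assignment is an isomorphism from the subprofile on $K$ onto an induced subgraph of $\Delta$. A member of $K$ is qualified by $z$ exactly when her port is the root port.*

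*Proof.* In a model, a port is qualified only by its predecessor in its cell and by its core individual. Suppose that $y\notin P$ qualifies a port $o$. Any embedding of $y$ with the cell of $o$ then maps her to the core individual at the image of $o$. It follows that she qualifies no other port of $P$, and that nobody else outside $P$ qualifies $o$. We call $o$ her home.

Suppose that $z$ qualifies $y\notin P$. Embed $y$, the last cell, the cell it points to, and the cell creating the root. The only possible image of $y$ is the core individual at the root port. So that port is her home. The same embedding shows that $z$ qualifies any individual with this home.

Next suppose that $y$ has home $o$ in a cell $X$, and that she qualifies $y'\notin P$. Embed $y$, $y'$, and the cells in the $3\times3$ neighborhood of $X$. Observation 1 preserves their letters and relative positions.

The image of $y'$ must be a core individual whose home is an outneighbor of the image of $o$ in the drawing of that model. These outneighbors are prescribed by the letter of $X$. The same letter prescribes the outneighbors of $o$ in $\Delta$, and all of these have been embedded. Thus $y'$ has a home $o'$, and $(o,o')$ is an arc of $\Delta$.

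By induction on the distance from $z$, every member of $K$ has a home, and arcs within $K$ map to arcs of $\Delta$. Conversely, if two homes are joined by an arc of $\Delta$, embedding their individuals with the same neighborhood shows that the corresponding qualification is present. ∎

**Theorem 3.** *Let $\mathcal G$ be a polynomial-time recognizable class of binary digraphs. Under strict many-one reductions, DST($\mathcal G$) is equivalent to*

1. *GCAI for $f^{\rm LSR}$ on a finitely defined domain of QC profiles; and*
2. *GCAI for $f^{\rm CSR}$ on a finitely defined domain of two-interval profiles.*

*In each case only one forbidden subprofile depends on $\mathcal G$, and it is computable from a polynomial-time machine recognizing $\mathcal G$.*

*Proof.* Let $M_p$ be such a machine. By Lemmas 3 and 5, it suffices to treat $f^{\rm LSR}$ on $\mathcal D_p$.

*From DST to GCAI.* An instance without terminals is trivial. Otherwise, build a model for $G$ with program $p$ and with width larger than every weight. On the path of an arc of weight $\omega$, leave $\omega$ inner individuals unregistered. Register everyone else, distinguish the terminals, and keep the budget, capped at the number of individuals. A path transmits qualification exactly when all its individuals are present. The instances are therefore equivalent.

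*From GCAI to DST.* Apply Lemmas 2 and 6, and let $G$ be the object of the gate. We regard $K$ as a set of vertices of the subdivision of $G$. It is nonempty, so it contains the root.

Let $Z$ consist of $P$, the root, and the following individuals: on every path with a distinguished inner individual, all inner individuals up to the last distinguished one. They exist because $S$ is reachable, and they are present in every solution. Put $k'=k-|Z\setminus T|$, and answer NO if $k'<0$.

The terminals are the distinguished vertices of $G$ and the tails of arcs having a distinguished inner individual, with the root omitted. There are at most $\ell$ of them. If the entire path of an arc lies in $K$, its weight is the number of individuals outside $T\cup Z$ among its inner vertices and its head. Every other arc, including any arc entering the root, has weight $k+1$. The budget is $k'$.

$(\Rightarrow)$ Let $U$ solve the control instance. Every terminal is reached through arcs whose paths are entirely present. Choose an arborescence of such arcs. Its arcs have different heads and disjoint interiors, so their weights count different members of $U\setminus Z$. Its weight is at most $k'$.

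$(\Leftarrow)$ A Steiner solution of weight at most $k'$ uses only arcs whose paths lie in $K$. Add the unregistered members of these paths and of $Z$. This adds at most $k$ individuals and makes all of $S$ socially qualified.

If $q=p$, then $G\in\mathcal G$, and we output this instance. Otherwise $G$ has fewer than $p$ vertices, and we solve it by brute force. ∎

DST is NP-complete on the class of all binary digraphs. To see this, start from Red-Blue Dominating Set (RBDS), which asks for at most $k$ red vertices dominating all blue vertices of a bipartite graph and is NP-complete [12]. Represent each red vertex by an arc of weight one, and make the blue vertices terminals. Using binary out-trees and in-trees of weight zero, connect the root to these arcs and each arc to its blue neighbors. This keeps the budget.

**Theorem 4.** *Assume P $\ne$ NP. Consider either $f^{\rm LSR}$ on finitely defined domains of QC profiles, or $f^{\rm CSR}$ on finitely defined domains of two-interval profiles.*

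1. *On some such domain, GCAI is neither in P nor NP-hard, even under polynomial-time Turing reductions.*
2. *Deciding from the forbidden subprofiles whether GCAI is in P is $\Sigma^0_2$-complete, even if all but one of them are fixed.*

*Proof.* Given $e$, we construct a set $A_e$ of positive integers by delayed diagonalization. Let $\mathcal G_e$ consist of the binary digraphs whose number of vertices belongs to $A_e$, and put $L_e=\mathrm{DST}(\mathcal G_e)$.

Enumerate the polynomially clocked machines and oracle machines. We treat the following requirements in the order $R_1,R_1',R_2,R_2',\dots$.

- $R_i$: the $i$-th machine errs on some instance of $L_e$.
- $R_i'$: the $i$-th oracle machine, with oracle $L_e$, errs on some instance of SAT, and $M_e$ accepts at least $i$ words.

At stage $n$, put $n$ into $A_e$ exactly when the current requirement is unprimed. Then run $n$ steps of a fixed exhaustive search for finite evidence that the requirement holds. Evaluate instances by brute force, and abandon the search if it needs membership in $A_e$ of a number larger than $n$. If evidence is found, move to the next requirement.

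Stages $1,\dots,n$ take polynomial time. So a polynomial-time machine recognizing $\mathcal G_e$ is computable from $e$.

No $R_i$ remains current forever. Otherwise $A_e$ would be cofinite, and $L_e$ would be NP-complete by padding with isolated vertices. The $i$-th machine would then make an error, which the search would eventually find.

If $R_i'$ remains current forever, then $A_e$ is finite and $L_e\in\mathrm P$. The oracle machine then makes an error, so $M_e$ must accept fewer than $i$ words.

Consequently, if $M_e$ accepts finitely many words, the construction stays at some $R_i'$ and $L_e\in\mathrm P$. If it accepts infinitely many, all requirements are met, and $L_e$ is neither in P nor NP-hard. Theorem 3 now gives item 1.

Finiteness of the language of $M_e$ is $\Sigma^0_2$-complete [21], so Theorem 3 also gives the hardness in item 2. For membership in $\Sigma^0_2$, note that tractability says that some clocked machine is correct on every instance. ∎

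## 5. Concluding Remarks

We showed that finitely many forbidden subprofiles reproduce the complexity of GCAI on every polynomial-time recognizable domain (Theorem 1). This rules out decision procedures for nontrivial complexity properties (Theorem 2). Table 1 places Theorem 4 beside the results of Yang and Dimitrov. Their algorithm for QC profiles shows that, unless P = NP, two intervals cannot be replaced by one for $f^{\rm CSR}$.

**Table 1.** GCAI on finitely defined subdomains, assuming P $\ne$ NP. "No dichotomy" means that NP-intermediate cases exist and that tractability is $\Sigma^0_2$-complete.

| | two intervals | QC | DQC |
|---|---|---|---|
| $f^{\rm CSR}$ | no dichotomy (Thm. 4) | P [24] | P [24] |
| $f^{\rm LSR}$ | no dichotomy (Thm. 4) | no dichotomy (Thm. 4) | P [24] |

Our reductions also bear on parameterized questions. RBDS is W[2]-hard with respect to $k$ [8]. Unless the polynomial hierarchy collapses, it has no polynomial kernel with respect to $k$ plus the number of blue vertices [7].

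Given $e$, consider the binary digraphs $G$ such that $M_e$ halts on the empty word within $|V(G)|$ steps. This class is empty if $M_e$ does not halt, and otherwise contains all sufficiently large binary digraphs. By Theorem 3, the corresponding control problem is in P in the first case. In the second case it is NP-complete and inherits both lower bounds.

**Corollary 1.** *In both settings of Theorem 4, fixed-parameter tractability of GCAI with respect to $k$ is undecidable unless FPT = W[2]. The existence of a polynomial kernel with respect to $k+\ell$ is undecidable unless the polynomial hierarchy collapses.*

Theorem 1 is unlikely to extend to all NP languages. On any domain, a solution of GCAI can be found with a decision oracle, by deleting unregistered individuals as long as the answer stays YES. So search reduces to decision for every language many-one equivalent to such a problem. Bellare and Goldwasser [2] showed that this fails for some NP language if deterministic and nondeterministic double-exponential time differ.

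Two questions remain. Our fixed lists are very large, and we do not know the least number of forbidden subprofiles for which a dichotomy fails. We also do not know whether FPT $\ne$ W[1] alone yields a finitely defined domain on which GCAI is neither fixed-parameter tractable nor W[1]-hard with respect to $k$. For homomorphism problems of bounded arity with a recursively enumerable class of source structures, such a parameterized dichotomy does hold [13].

## Appendix

*Proof of Lemma 1.* If $r'$ does not exist, take $P=(r)$. Otherwise start with $P=(r,r')$. We extend $P$ one individual at a time, maintaining the following invariant.

> The path consists of $r,r'$, cells $X_0,\dots,X_{x-1}$ of $\psi$, and fewer than $c$ further individuals, called the *remainder*. Each cell follows the preceding one. Their letters form a prefix of a transcript. Once the first configuration is complete and has length $m$, each $X_j$ with $j\ge m$ points to $X_{j-m}$.

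We stop if the last individual has no outneighbor outside $P$, or if a cell with the accepting letter has been completed. Since $r'$ qualifies $X_0^1$, every embedding maps $X_0$ to the first cell of its model.

**Step 1: an ordering fact for the dense version.** We claim:

$(*)$ Every individual $y$ other than $r,r'$ and the members of $X_0,\dots,X_j$ qualifies $X_j^1$.

For $j=0$, embed $y$ and $X_0$. For the step from $j$ to $j+1$, embed $y$, $X_j$, $X_{j+1}$, and $X_{j-1}$ if it exists. By induction, $y$ qualifies $X_j^1$. The path predecessor of the image of $X_j^1$ is already the image of another individual. So the image of $y$ lies after the image of $X_{j+1}$ or in the core. In either case $y$ qualifies $X_{j+1}^1$.

**Step 2: there is at most one extension.** Let $y$ and $y'$, possibly equal, be outneighbors of the last individual that lie outside $P$. Embed them together with the remainder, the last complete cell $X_{x-1}$, and $X_{x-1-m}$, omitting cells that do not exist.

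The image of $X_{x-1}$ is not accepting, so it is not the last cell of the model. If it points to a cell, its letter is not from the first configuration. The cell pointed to is then the image of $X_{x-1-m}$.

Follow the embedded path from $X_{x-1}^c$, or from $r'$ if $x=0$. At each step, every backward arc of the model ends at an image already used, except for dense arcs to first individuals of cells before the image of $X_{x-1}$. Those individuals do not qualify the image of $X_{x-1}^1$. By $(*)$, they cannot be images of $y$, $y'$, or members of the remainder.

Thus the remainder is mapped, in order, onto the beginning of the next cell, and both $y$ and $y'$ are mapped to the next individual. Hence $y=y'$, and we append her to $P$.

**Step 3: the invariant is maintained.** Suppose that the remainder now has $c$ individuals. By Step 2 it is a cell $X_x$, and it follows $X_{x-1}$ if $x>0$. There are four cases.

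- If $x=0$, its letter is the initial letter.
- If the first configuration is unfinished, embed $X_{x-1}$ and $X_x$. The new letter belongs to the first configuration and carries an input symbol or $\triangleleft$.
- If $X_{x-1}$ ends the first configuration, then $m=x$. Embedding $X_0$, $X_{x-1}$, and $X_x$ shows that $X_x$ points to $X_0$.
- If $x>m$, embed $X_{x-m-1}$, $X_{x-m}$, $X_{x-1}$, and $X_x$. Since $X_{x-1}$ points to $X_{x-m-1}$, the cell $X_x$ points to $X_{x-m}$.

In the last two cases, embed $X_x$ together with $X_{x-m}$ and its neighbors in its configuration. By Observation 1, the new letter is the one prescribed by the transition rule of $\mathcal U$. This proves the invariant.

**Step 4: termination.** The process takes polynomial time. Every individual except the last had exactly one outneighbor outside the path when she was its endpoint. So $P$ has the stated form. If the process stops because there is no extension, case (a) holds.

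Otherwise the letters form a complete accepting transcript, and $P$ contains all arcs of its gate. In the dense version this uses $(*)$.

It contains no other arcs. Forward arcs have just been excluded, and embeddings show that no member of a cell qualifies $r$ or $r'$. For $i<j$, embed $X_i$ and $X_j$ together with $X_{j+1}$ and $X_{j-m}$, where these exist. An arc from $X_j$ to $X_i$ must then be the pointer arc with $i=j-m$, or a dense arc into $X_i^1$. So $P$ induces the gate.

Finally, in the dense version, $(*)$ shows that every individual outside $P$ qualifies the first individual of the accepting cell. In a model, anyone who does so and lies outside the last two cells belongs to the core. This proves (b). ∎
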